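# Universality and undecidability of higher-order Laplacian dynamics on structurally balanced directed hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly connected signed graph, structural balance decides whether the Altafini model reaches bipartite consensus from almost every initial state. On hypergraphs of even order, balance is known to suffice when the initial opinions already carry the signs of the factions. Which hypergraphs reach bipartite consensus from almost every initial state? We show that no algorithm can tell. For every even $k\ge4$, the problem is $\Pi^0_2$-complete for directed, strongly connected, structurally balanced $k$-uniform hypergraphs with rational weights and a suitable fixed number of nodes. On one fixed such hypergraph, it is undecidable whether a given rational initial state leads to bipartite consensus. Both results hold for complete hypergraphs, and also for hypergraphs whose hyperedges consist of distinct nodes. They rest on a universality theorem: after rescaling, the solutions of any polynomial vector field that remain in a given ball are asymptotically reproduced by ratios of linear combinations of opinions on a signless hypergraph. In contrast, when all hyperedges have even order and the pairwise ones form a strongly connected graph, structural balance is again necessary and sufficient.

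## I. Introduction

Laplacian dynamics on signed graphs are understood through one structural property. On a strongly connected graph, the Altafini model [1] drives all opinions to zero if the graph is structurally unbalanced. If the graph is balanced, every initial state outside a hyperplane leads to bipartite consensus, in which the opinions share a nonzero modulus.

Cui, Zhang, Jiang, Jardón-Kojakhmetov and Cao [2] extended this model to group interactions. Building on Laplacian tensors [3] and Metzler tensor systems [4], they studied $\dot x=-Lx^{k-1}$ and defined structural balance for hypergraphs. For even $k$ and irreducible tensors, they proved that balance gives bipartite consensus from the orthant determined by the factions. They asked which higher-order structures lead to bipartite convergence, and noted that consensus may break down outside that orthant. A later convergence theorem for mass-conserving tensor systems [5] is also set in the positive orthant. In oscillator networks, higher-order interactions have been observed to shrink basins of attraction [6].

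It is natural to look for a stronger balance condition, or a spectral condition, that restores Altafini's theorem. We prove that no decidable condition is both necessary and sufficient.

Undecidability is known for less structured systems. Polynomial differential equations simulate Turing machines [7], also on spheres [8] and inside reaction–diffusion systems [9]. Analytic systems can have noncomputable basins [10]. Lyapunov stability [11] and global asymptotic stability [12] of homogeneous polynomial fields were recently shown to be undecidable. These results do not apply to a balanced Laplacian. Its coefficients have prescribed signs and obey a row-sum constraint, and its solutions satisfy a maximum principle. Its origin is always Lyapunov stable and never asymptotically stable. The difficulty is to fit arbitrary dynamics into this class while controlling almost every trajectory.

This paper makes four contributions. In the first three, $k\ge4$ is even and the hypergraphs are directed and weighted.

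1. Every suitably rescaled polynomial vector field is realized asymptotically on a complete signless hypergraph. Its bounded solutions govern whether consensus is almost global (Theorem 1).
2. Almost-global bipartite consensus on complete balanced hypergraphs is $\Pi^0_2$-complete, and one such hypergraph has an undecidable basin (Theorem 2).
3. The same holds when every hyperedge consists of $k$ distinct nodes (Theorem 3).
4. For layers of even order, a strongly connected pairwise layer restores Altafini's criterion (Proposition 2).

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector and $\mathbf e_j$ is a unit vector. Vector inequalities are componentwise. "Null" and "almost every" refer to Lebesgue measure. For a polynomial field $h$, $\|h\|$ is the largest modulus of a coefficient, and $\Omega_\rho(h)$ is the set of points whose forward solution stays in $\{|y|\le\rho\}$.

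## II. Preliminaries on tensors and hypergraphs

A weighted directed $k$-uniform hypergraph on $n$ nodes is given by its adjacency tensor $A$. A nonzero entry $A_{ii_2\cdots i_k}$ is a hyperedge with tail $i$ and heads $i_2,\dots,i_k$. We take $A$ symmetric in its last $k-1$ indices, with zero diagonal. The order $k$ is always even. The dynamics $\dot x=-Lx^{k-1}$ of [2] read

$$\dot x_i=\sum_{i_2,\dots,i_k}\Big(A_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k}-|A_{ii_2\cdots i_k}|\,x_i^{k-1}\Big).\tag{1}$$

The hypergraph is *signless* if $A\ge0$. It is *structurally balanced*, with *faction vector* $\sigma\in\{\pm1\}^n$, if $\sigma_{i_1}\cdots\sigma_{i_k}A_{i_1\cdots i_k}\ge0$ for all indices. The gauge transformation $x\mapsto\operatorname{diag}(\sigma)x$ exchanges such hypergraphs with signless ones.

A homogeneous field $f$ of degree $k-1$ comes from a signless hypergraph exactly when $f(\mathbf 1)=0$ and its *off-diagonal* coefficients are nonnegative. These are the coefficients of $f_i$ other than that of $x_i^{k-1}$. We call such an $f$ a *Laplacian field*.

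A hypergraph is *strongly connected* if the digraph with arcs from tails to heads is strongly connected. Reference [2] requires irreducibility, which is stronger and forces some entries with repeated indices. We therefore treat two classes. A hypergraph is *complete* if all off-diagonal entries are nonzero, as in the examples of [2]; it is then irreducible. It is *simple* if every hyperedge has $k$ distinct indices.

**Definition 1.** A solution *reaches bipartite consensus* if all $|x_i(t)|$ tend to a common positive limit. It *reaches consensus* if, in addition, the limiting signs agree. It *collapses* if $x(t)\to0$. (Bipartite) consensus is *almost global* if almost every solution reaches it.

**Lemma 1.** *Along (1), $\|x\|_\infty$ is nonincreasing. On a strongly connected hypergraph, a solution reaches bipartite consensus if and only if it enters the orthant $\operatorname{diag}(\sigma)x>0$ of some faction vector $\sigma$.*

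*Proof.* If $|x_i|=\|x\|_\infty$, each summand in (1) has nonpositive product with $x_i$. This gives the first claim.

A bipartite limit is an equilibrium proportional to a sign vector $\sigma$. Every summand in (1) must vanish there, so $\sigma$ is a faction vector.

Conversely, after a gauge transformation suppose that $A\ge0$ and $x>0$. Telescoping the products gives $\dot x_i=\sum_j b_{ij}(x)(x_j-x_i)$, where $b_{ij}$ has nonnegative coefficients and is nonzero on every arc. Hence $\min_ix_i$ is nondecreasing, and the arc weights stay between two positive constants. Such a linear system on a strongly connected digraph converges to agreement [13]. ∎

A homogeneous field induces a *spherical flow* on the rays from the origin. Its equilibria are the *eigendirections*, where $f(x)=-\lambda x$. An eigendirection is *unstable* if the linearized spherical flow has an eigenvalue with positive real part.

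The direction of a nonzero solution of (1) traverses its whole forward spherical orbit. Indeed, if the spherical time $\int_0^\infty|x|^{k-2}dt$ were finite, then $\log|x|$ would converge and the integral would diverge. We also use that the points whose orbits eventually stay in a given null set form a null set.

## III. Perturbations of triangular Laplacian systems

Our hypergraphs are small perturbations of feedforward ones. Call a Laplacian field $f^0$, with $k\ge4$, *triangular* if its nodes split into ordered blocks $V_0,V_1,\dots$, with states $x^{(0)},x^{(1)},\dots$, such that:

- **(a)** each block depends only on itself and on earlier blocks, and every node outside $V_0$ is the tail of a hyperedge with a head in an earlier block;
- **(b)** the field of each block is a gradient in that block's variables, for a constant inner product;
- **(c)** the subsystem on $V_0$ has finitely many eigendirections.

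**Proposition 1.** *Let $f^0$ be triangular. Let $U$ be a neighborhood of those eigendirections of $f^0$ whose $V_0$-part is nonzero and is not unstable for the subsystem on $V_0$. For every Laplacian field $f$ close enough to $f^0$, almost every spherical orbit of $f$ eventually stays in $U$.*

*Proof.* Put $\|x\|_*=\max_j2^{-j}\|x^{(j)}\|_\infty$. If the maximum is attained at a node $i\notin V_0$, all coordinates in earlier blocks are at most $|x_i|/2$ in modulus. By (a), there is $c_0>0$ such that, along $f^0$,

$$\tfrac{d^+}{dt}\|x\|_*\le-c_0\|x\|_*^{k-1}\quad\text{whenever }\|x^{(0)}\|_\infty<\|x\|_*.\tag{2}$$

Fix $j\ge1$, a number $\lambda$, and values of the earlier blocks. The leading part of the equation $f^{0,(j)}(x)+\lambda x^{(j)}=0$ is strictly diagonally dominant by (a). Its complex solutions therefore form a bounded algebraic set, which is finite. When the earlier blocks vanish, (2) shows that the eigendirections of block $j$ have $\lambda>0$. Scaling to $\lambda=1$ shows that they are finite in number. With (c), $f^0$ has finitely many eigendirections.

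We use three standard facts about flows on compact spaces [14]. The chain recurrent set contains all $\omega$-limit sets and depends upper semicontinuously on the flow. Its components are internally chain transitive, so they have no proper trapping regions. A compact internally chain transitive set of a gradient flow with finitely many equilibria is a point.

Let $\Lambda$ be such a component for the spherical flow of $f^0$, and let $j$ be the first block not identically zero on $\Lambda$. On $\Lambda$ we have $\dot x^{(j)}=O(|x^{(j)}|^{k-1})$. By (2), the ratio $|x^{(j)}|/\|x\|_*$ increases strictly whenever it is small and positive. Since $\Lambda$ has no proper trapping region, $x^{(j)}$ vanishes nowhere on $\Lambda$.

Normalize $x^{(j)}$ to unit length. It then follows a gradient flow on a sphere with finitely many equilibria, so it is constant on $\Lambda$. The next block follows its own field plus a constant multiple of its state. This is again a gradient flow with finitely many equilibria, so that block is constant too. By induction, $\Lambda$ is one eigendirection.

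Choose small disjoint neighborhoods of the eigendirections. For $f$ near $f^0$, every spherical orbit eventually stays in one of them. An eigendirection with $x^{(0)}=0$ is unstable, because the $V_0$-coordinates contribute the eigenvalue $\lambda>0$. So is one whose $V_0$-part is unstable. Orbits that stay near an unstable eigendirection lie in a center-stable manifold of positive codimension [15]. The neighborhood can be chosen uniformly in $f$, by treating the coefficients of $f$ as constant variables. These orbits therefore form a null set. ∎

## IV. Universality of higher-order Laplacian dynamics on a signless hypergraph

Fix an even $k\ge4$ and integers $m,d\ge1$. Let $h_j(y)=\sum_{|\alpha|\le d}h_{j\alpha}y^\alpha$ be a field on $\mathbb R^m$ with $\|h\|\le1$.

The hypergraph has a leader $r$, a switch $s$, and one node $x_\alpha$ for each multi-index with $|\alpha|\le d$. Thus $n=\binom{m+d}{m}+2$. While the switch opposes the leader, the nodes $x_\alpha$ simulate $h$. If the simulated solution grows too large, it releases the switch and consensus follows.

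### A. The construction

We introduce one variable $Z_\alpha$ per monomial, as in the classical reduction to quadratic systems [16]. Put $H_j(Z)=\sum_\alpha h_{j\alpha}Z_\alpha$. For $\alpha\ne0$, choose $j(\alpha)$ with $\alpha_{j(\alpha)}>0$. Define

$$\begin{aligned}
q_0&=-Z_0^2,\\
q_\alpha&=-2Z_0Z_\alpha+Z_{\mathbf e_{j(\alpha)}}Z_{\alpha-\mathbf e_{j(\alpha)}}+\sum_j\alpha_jZ_{\alpha-\mathbf e_j}H_j(Z)\quad(\alpha\neq0),\\
Q(w,Z)&=w^2+\Big(\frac14-\frac{\mu^2}{16}\Big)Z_0^2+\mu^2\sum_{\alpha\ne0}Z_\alpha^2 .
\end{aligned}$$

The constant $\mu\in(0,1/4)$ depends only on $m$ and $d$, and is specified after (7). All constants in the construction are rational. For small $\kappa,\epsilon>0$, put

$$w=\Big(1-\frac1k\Big)s+\frac rk,\qquad u_\alpha=(1-\kappa)x_\alpha+\kappa r,\qquad S=Q(w,\epsilon u).$$

Let $\ell$ be the arithmetic mean of $w$ and all the $u_\alpha$. Let $S_1$ be the value of $S$ at $x=\mathbf 1$. Define a field $\hat f$ by

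$$\begin{aligned}
\dot r&=0,\\
\dot w&=rS^{k/2-1}-S_1^{k/2-1}w^{k-1},\\
\dot u_\alpha&=\Big(\frac{w+u_\alpha}2\Big)^{k-1}-u_\alpha^{k-1}+\epsilon\Big[rS^{k/2-2}q_\alpha(u)+K\ell^{k-1}-K_\alpha u_\alpha^{k-1}\Big].
\end{aligned}\tag{3}$$

The form $\ell$ has positive coefficients in $x$. We can therefore choose $K$ so that the first two terms in the bracket have a sum with nonnegative coefficients, for all $\epsilon\le1$ and $\|h\|\le1$. We choose $K_\alpha$ so that the bracket vanishes at $\mathbf 1$. Finally, set

$$f^h=\hat f+\epsilon^{k-1}\psi,\qquad\text{where}\quad\psi=\ell^{k-1}\mathbf 1-r^{k-2}x\quad\text{or}\quad\psi=r^{k-3}(\ell-r)x.\tag{4}$$

The second choice of $\psi$ is needed in Section VI. Everything in this section, except completeness of the hypergraph, holds for both choices.

We describe rays with $r>0$ in the chart $r=1$. Let $\mathcal C=\{r=1,\ \|x\|_\infty\le2\}$. Let $p$ be the interior point of $\mathcal C$ with $w=0$ and $u=0$.

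**Lemma 2.** *For small $\kappa$, and then all small $\epsilon$, the following hold whenever $\|h\|\le1$.*

1. *$f^h$ is the Laplacian field of a strongly connected hypergraph, which is complete for the first choice of $\psi$.*
2. *Almost every spherical orbit enters $\mathcal C$ or $-\mathcal C$, and both sets are forward invariant.*
3. *An orbit in $\mathcal C$ on which $w$ is ever positive reaches consensus. Every other orbit in $\mathcal C$ tends to $p$, and the corresponding solutions collapse.*

*Proof.* As $\epsilon\to0$, $f^h$ tends uniformly in $h$ to the field $f^0$ given by

$$\dot r=0,\qquad\dot w=w^{k-2}(r-w),\qquad\dot u_\alpha=\Big(\frac{w+u_\alpha}2\Big)^{k-1}-u_\alpha^{k-1}.\tag{5}$$

(1) In (5), $\dot s=(r-s)w^{k-2}$. The coefficients of $w^{k-2}$ decrease strictly as the power of $r$ increases, since consecutive ratios are at most $(k-2)/(k-1)$. So all off-diagonal monomials in $r,s$ have positive coefficients in $\dot s$. For small $\kappa$, the same is true of the off-diagonal monomials in $r,s,x_\alpha$ in $\dot x_\alpha$.

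In these rows, $f^h-f^0$ has negative coefficients only on monomials in $r$ and the row's own variable, and those coefficients are $O(\epsilon)$. The row of $r$ has nonnegative off-diagonal coefficients and involves every node. Also $f^h(\mathbf 1)=0$. The term $\ell^{k-1}\mathbf 1$ gives completeness.

(2) The field $f^0$ is triangular, with singleton blocks. Its eigendirections with $r=1$ satisfy $w\in\{0,1\}$ and $u_\alpha=w$, so they are $p$ and $\mathbf 1$. Proposition 1 gives the first claim. The field $f^0$ points strictly into $\mathcal C$ on its boundary, and this persists for small $\epsilon$. The set $-\mathcal C$ is handled by oddness.

(3) Radial terms disappear in the chart. Thus $\psi$ contributes either $0$ or $\epsilon^{k-1}\ell^{k-1}(1-w)$ to $\dot w$. Since $w^2\le S$ and $\epsilon^2\ell^2=O(S)$, on $\mathcal C\cap\{w\le1/4\}$ we have

$$\dot w\ge S^{k/2-1}\Big(1-\tfrac14S_1^{k/2-1}-O(\epsilon)\Big)\ge\tfrac12S^{k/2-1}.$$

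An orbit with $w>0$ therefore reaches the compact set $\mathcal C\cap\{w\ge1/4\}$. Under (5), every point of this set tends to $\mathbf 1$. For small $\epsilon$, every point of it still enters the positive orthant, and Lemma 1 applies.

If $w\le0$ forever, the orbit tends to $p$, the only zero of $S$. As $\|x\|_\infty$ is monotone, the solution tends to a multiple of $p$, which must be an equilibrium. The $r$-component of $f^h(p)$ is $-\epsilon^{k-1}$, so the limit is zero. ∎

### B. The dynamics near $p$

Put $Z=\epsilon u$ and divide the chart field by $S^{k/2-2}$. This gives

$$(\dot w,\dot Z)=\big(Q(w,Z),\,q(Z)\big)+R(w,Z).\tag{6}$$

Here $R$ is a sum of terms homogeneous of degrees 3 and 4, smooth away from the origin. In polar coordinates, after division by the radius, (6) extends smoothly to radius zero. There it is the spherical flow of $(Q,q)$, which does not depend on $\epsilon$.

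On $Z_0>0$, introduce

$$y_j=\frac{Z_{\mathbf e_j}}{Z_0},\qquad E_\alpha=\frac{Z_\alpha}{Z_0}-y^\alpha,\qquad\frac w{Z_0}=-\frac12+\mu\nu,\qquad d\tau=Z_0\,dt.$$

Note that $E_\alpha=0$ for $|\alpha|\le1$. With a prime denoting $d/d\tau$, substitution gives

$$\begin{aligned}
y'&=h(y)+H(E)+O(Z_0),\\
\nu'&=\mu\Big(\nu^2+\sum_{\alpha\ne0}(y^\alpha+E_\alpha)^2-\frac1{16}\Big)+O(Z_0),\\
E_\alpha'&=-E_\alpha+y_{j(\alpha)}E_{\alpha-\mathbf e_{j(\alpha)}}+\sum_j\alpha_jE_{\alpha-\mathbf e_j}\big(h_j(y)+H_j(E)\big)+O(Z_0),\\
Z_0'&=-Z_0+O(Z_0^2).
\end{aligned}\tag{7}$$

Each $O$-term is the indicated power of $Z_0$ times a smooth function. Write $c=(y,\nu)$ and $\eta=(E,Z_0)$. Let $c'=g(c)$ be the reduced system on $\eta=0$, and define the box

$$\mathcal B=\{|y|<1/2,\ |\nu|<1,\ \|E\|_\infty<1\}.$$

Fix a smooth cutoff $\chi(c)$, supported in $\{|y|<0.6,\ |\nu|<2\}$ and equal to 1 near $\{|y|\le1/2,\ |\nu|\le1\}$. Choose $\mu$ so small that, whenever $\|h\|\le\mu$:

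- the Jacobian of $\chi g$ has norm at most $1/20$;
- the sum over $j$ in $E'_\alpha$ has modulus at most $\|E\|_\infty/20$ for $|y|\le0.6$ and $\|E\|_\infty\le1$.

Give $\eta$ the norm $\max(\|E\|_\infty,K'|Z_0|)$, where $K'$ is large depending on $\epsilon$. Then $\eta$ contracts at rate at least $1/4$. Lemma 6 of the Appendix applies to the cut-off system and provides an asymptotic phase $\Pi(c,\eta)$.

**Lemma 3.** *There is a rational $\delta\in(0,\mu]$, independent of $\epsilon$, such that the following hold for $\|h\|\le\delta$.*

1. *An orbit starting in $\mathcal B$ with $Z_0>0$ sufficiently small either stays in $\mathcal B$ and tends to $p$, or reaches consensus.*
2. *Outside a null set, every orbit tending to $p$ eventually stays in $\mathcal B$.*

*Proof.* First consider the homogeneous system $(Q,q)$ with $h=0$. Take a nonzero solution with $w\le0$ on its maximal forward interval. Since $Q$ is positive definite, the speed is at most a constant times $\dot w$. The solution thus has finite length, exists for all positive times, and tends to the origin. The equation $\dot Z_0=-Z_0^2$ then forces $Z_0\ge0$.

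If $Z_0=0$, induction on $|\alpha|$ shows that each $Z_\alpha$ is constant, hence zero. The direction is then $\theta^*=(-1,0)$.

If $Z_0>0$, then $\tau\to\infty$, $y$ is constant and $E\to0$. Since $\nu$ stays bounded above, (7) forces $|y|\le1/4$ and $\nu\le1/4$ at all times. Also $\nu'\ge3\mu/16$ when $\nu\le-1/2$. Hence the solution enters $\mathcal B$.

Near $\theta^*$, the ratio $|Z|/|w|$ grows exponentially in spherical time, uniformly for $\|h\|\le1$. So $\theta^*$ has a fixed open neighborhood $U^*$ that every other spherical orbit leaves. By the preceding paragraphs and compactness, there is $\delta$ such that, for $\|h\|\le\delta$, the spherical flow of $(Q,q)$ has two properties:

- **(i)** every point outside $U^*$ reaches $\mathcal B\cup\{w>0\}$;
- **(ii)** every point of $\partial\mathcal B$ with $|y|=1/2$ or $\nu=1$ reaches $\{w>0\}$.

Now return to (6). In $\mathcal B$, a small $Z_0$ decreases exponentially, and the faces $\nu=-1$ and $\|E\|_\infty=1$ are strictly entering. An orbit leaving $\mathcal B$ must therefore use the compact set in (ii). By continuity at small radius it reaches $w>0$, and Lemma 2 proves part 1.

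An orbit in $\mathcal C$ tending to $p$ has $w\le0$ throughout. Its $\omega$-limit set in polar coordinates lies at radius zero. If this set is $\{\theta^*\}$, the orbit lies on the stable manifold of a hyperbolic equilibrium with a single stable eigenvalue, the radial one. Such orbits form a null set. Otherwise the $\omega$-limit set contains a point outside $U^*$, so it meets $\mathcal B$ by (i). The orbit then visits $\mathcal B$ at arbitrarily small radius, and part 1 applies. ∎

We say that $x(t)$ *tracks* a solution $\bar y$ of $\dot y=h(y)$ if

$$\frac{u_{\mathbf e_j}(x(t))}{u_0(x(t))}-\bar y_j(\tau(t))\to0\qquad(j=1,\dots,m)$$

for some increasing time change $\tau(t)\to\infty$, defined for large $t$.

**Theorem 1.** *Let $k\ge4$ be even, let $m,d\ge1$, and put $n=\binom{m+d}{m}+2$. There are $\delta>0$ and an affine map with rational coefficients that assigns, to each field $h$ on $\mathbb R^m$ of degree at most $d$ with $\|h\|\le\delta$, a complete signless directed $k$-uniform hypergraph on $n$ nodes with the following properties.*

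1. *Almost every solution either reaches consensus, or collapses while tracking a solution of $h$ that starts in $\Omega_1(h)$.*
2. *Every solution of $h$ starting in $\Omega_{1/5}(h)$ is tracked by a collapsing solution. If $O\subset\Omega_{1/5}(h)$ has positive measure (or nonempty interior), then the states that collapse while tracking a solution from $O$ contain a set of positive measure (or a nonempty open set).*
3. *If $\Omega_1(h)$ is null, consensus is almost global.*

*Proof.* The field $f^h$ is affine in $h$. For $\eta$ sufficiently small and $Z_0>0$, we claim:

- **(T1)** If $\Pi(c,\eta)\in\Omega_{1/5}(h)\times[-1/2,0]$, the orbit stays in $\mathcal B$.
- **(T2)** If the orbit stays in $\mathcal B$, then $\Pi(c,\eta)\in\Omega_1(h)\times\mathbb R$, and the orbit tracks the solution of $h$ starting at the $y$-part of $\Pi(c,\eta)$.

For $|y|\le1/5$ we have $\sum_{\alpha\ne0}y^{2\alpha}\le1/24<1/16$. So, in the situation of (T1), the reduced system keeps $\nu$ in $[-1/2,0]$. By Lemma 6, the cut-off orbit stays within $O(\|\eta\|)$ of this reduced orbit. It therefore stays in $\mathcal B$, where the cutoff has no effect. This proves (T1).

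In the situation of (T2), the same estimate keeps the reduced orbit in the region where $\chi=1$. Its $y$-part thus solves $\dot y=h(y)$ in the unit ball. This proves (T2).

Part 1 follows from Lemmas 2 and 3 and (T2). Each $\Pi(\cdot,\eta)$ with $\eta$ small is a diffeomorphism. Part 2 then follows from (T1), Fubini's theorem and continuity. If $\Omega_1(h)$ is null, so is $\Pi^{-1}(\Omega_1(h)\times\mathbb R)$ for small $\eta$. By (T2), almost every collapsing orbit eventually stays in this set, up to the symmetry $x\mapsto-x$. This proves part 3. ∎

**Remark 1.** Rescaling space brings any given ball inside the radius $1/5$, and rescaling time then gives $\|h\|\le\delta$. So the theorem applies to every polynomial field on every ball.

## V. Undecidability of bipartite consensus on a signed hypergraph

To apply Theorem 1 we need a field that performs an unbounded search correctly from almost every initial state. We use Richardson's idea of locating integers with sines along a dense oscillating curve [17]. The oscillators that compute the sines are repeatedly reset, so that their initial values are forgotten. Resetting auxiliary oscillators is also used in [9].

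Let $F\in\mathbb Z[n_1,\dots,n_{J-1}]$ have degree at most $M$, where $M\ge2$. Let $W_F$ be the set of first coordinates of its integer zeros. Put $N=M+2$ and $\hat F(X)=X_J^MF(X_1/X_J,\dots,X_{J-1}/X_J)$.

The state consists of $T,a,v\in\mathbb R$ and $\omega,\zeta\in\mathbb C^J$. Set

$$X_j=T\operatorname{Im}\omega_j,\qquad\Gamma_j=\frac{T^N}{1+T^{4N}(\operatorname{Im}\omega_j)^4},$$

$$\mathcal R=\hat F(X)^2+(X_J-6)^2+(X_1-aX_J)^2+T^{2M}|\zeta-\mathbf 1|^2 .$$

The search system is

$$\begin{gathered}
\dot T=1,\qquad\dot a=0,\qquad\dot\omega_j=\mathrm i\,jNT^{jN-1}\omega_j,\\
\dot\zeta_j=\mathrm i\dot X_j\zeta_j+\Gamma_j(1-\zeta_j),\qquad\dot v=T^{(J+1)N}(20-\mathcal R)v+1.
\end{gathered}\tag{8}$$

Here $\dot X_j$ is a polynomial in the state. The equations are linear when solved in order, so solutions exist for all time.

**Lemma 4.**

1. *If $\operatorname{dist}(a,W_F)\le1/2$, all $\omega_j(0)\ne0$ and $v(0)\ge0$, then $v$ is unbounded.*
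2. *There is a nonempty open set $\mathcal O$ of initial values of $(T,\omega,\zeta)$, independent of $a$, with the following property. If the solution starts in $\mathcal O$, $\operatorname{dist}(a,W_F)\ge0.9$ and $v(0)\in[0,1]$, then $v$ stays in $[0,1]$.*

*Proof.* Let the initial values of $(T,\omega,\zeta)$ range over a compact ball on which all $\omega_j\ne0$. The $O$-estimates below are for large $T$ and are uniform on this ball.

*The oscillators become accurate.* The error $\varepsilon_j=\zeta_je^{-\mathrm iX_j}-1$ satisfies

$$\dot\varepsilon_j=\Gamma_j\big(e^{-\mathrm iX_j}-1-\varepsilon_j\big).$$

The phase of $\omega_j$ is $T^{jN}$ plus a constant. On $[T,T+1]$ it completes at least one turn, and its speed varies by a bounded factor. So the time spent there with $|\operatorname{Im}\omega_j|\le\rho$ is comparable to $\min(\rho,1)$. A dyadic decomposition starting at $\rho=T^{-N}$ gives

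$$\int_T^{T+1}\Gamma_j\ge c_0>0,\qquad\int_T^{T+1}\Gamma_j|X_j|=O(T^{1-N}).$$

Hence $|\varepsilon_j(T+1)|\le e^{-c_0}|\varepsilon_j(T)|+O(T^{1-N})$, and within the interval $|\varepsilon_j|$ grows by at most $O(T^{1-N})$. It follows that

$$\zeta_j=e^{\mathrm iX_j}+O(T^{1-N}).\tag{9}$$

*Part 1.* Take an integer zero of $F$ with $|n_1-a|\le1/2$, and put $X^*=2\pi(n_1,\dots,n_{J-1},1)$. Start from a large clock value $T_0=T$. During one turn of $\omega_j$, the coordinate $X_j$ takes the value $X_j^*$. So there are $T_0\le T_1\le\dots\le T_J$ with

$$X_j(T_j)=X_j^*,\qquad T_j-T_{j-1}=O(T^{1-jN}).$$

Since $\dot X_j=O(T^{jN})$, we have $X=X^*+O(T^{1-N})$ throughout $[T_J,\,T_J+T^{1-(J+1)N}]$. By (9), on this interval

$$\mathcal R\le(2\pi-6)^2+\pi^2+o(1)<19.$$

The variable $v$ stays nonnegative, so at the end of the interval $v\ge(e^T-1)T^{-(J+1)N}$. This bound tends to infinity.

*Part 2.* Suppose $\mathcal R<30$ at a large $T$. By (9), $X=2\pi\bar n+O(T^{-M})$ for some $\bar n\in\mathbb Z^J$. The bound $|X_J-6|<\sqrt{30}$ gives $\bar n_J=1$. Since $X=O(T)$,

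$$(2\pi)^M|F(\bar n_1,\dots,\bar n_{J-1})|=|\hat F(X)|+O(1/T)<6.$$

So $\bar n_1\in W_F$. Moreover $X_1/X_J=\bar n_1+O(T^{1-M})$, and therefore

$$|a-\bar n_1|\le\frac{\sqrt{30}}{2\pi}+o(1)<0.9,$$

uniformly in $a$. Thus $\operatorname{dist}(a,W_F)\ge0.9$ implies $\mathcal R\ge30$ for all large $T$, and from then on $[0,1]$ is invariant for $v$. Take for $\mathcal O$ the image of the open ball after a sufficiently long time. ∎

We next compactify all variables except $v$, in the manner of [8]. Put $z=(T,a,\omega,\zeta)$, and let $\Delta(z)\ge1$ be the product of the denominators of the $\Gamma_j$. Then (8) reads

$$\Delta\dot z=G(z),\qquad\Delta\dot v=G_0(z)v+\Delta(z).$$

The polynomials $G,G_0,\Delta$ have degree at most an even number $D$ depending only on $J$ and $M$. For $Y=(Y_0,Y_*)$, write $z=Y_*/Y_0$ and $V(Y)=(0,\,Y_0^{D+1}G(z))$. Consider the polynomial system

$$\dot Y=|Y|^2V-(Y\cdot V)Y,\qquad\dot v=|Y|^2Y_0^D\big(G_0(z)v+\Delta(z)\big).\tag{10}$$

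It preserves $|Y|$ and the condition $Y_0\ne0$. In the variables $(z,v)$ it is (8) multiplied by $|Y|^2Y_0^D\Delta(z)$. This factor is positive and bounded along each orbit with $Y_0\neq0$, so the forward orbits of (8) are traversed completely.

Let $h_F$ be (10) in the variables $y=(Y,v/10)$, multiplied by a positive rational so that $\|h_F\|\le\delta$. Its dimension and a bound on its degree depend only on $J$ and $M$.

We use two classical results. First, by the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is one integer polynomial $\mathcal F(i,n_1,\dots,n_{J-1})$ such that $W_{\mathcal F(i,\cdot)}$ is the $i$-th recursively enumerable subset of $\mathbb Z$. Second, the set of $i$ for which this subset equals $\mathbb Z$ is $\Pi^0_2$-complete [19].

**Theorem 2.** *For every even $k\ge4$ there is an $n$ with the following property. Fix any $\sigma\in\{\pm1\}^n$, and consider the complete directed $k$-uniform hypergraphs on $n$ nodes that have rational weights and are structurally balanced with faction vector $\sigma$.*

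1. *Deciding whether bipartite consensus is almost global is $\Pi^0_2$-complete.*
2. *For one of these hypergraphs, the set of rational initial states that reach bipartite consensus is $\Sigma^0_1$-complete.*

*Proof.* *Upper bounds.* Solutions are bounded, so the flow is computable. By Lemma 1, the states reaching bipartite consensus form an open set that can be enumerated as a union of rational boxes. Membership is therefore in $\Sigma^0_1$. By homogeneity, this set has full measure exactly when, for every $j$, finitely many of the boxes cover volume more than $2^n-1/j$ in $[-1,1]^n$. This is a $\Pi^0_2$ condition.

*Hardness in part 1.* By a gauge transformation we may take $\sigma=\mathbf 1$. Apply Theorem 1 to $h_F$, where $F=\mathcal F(i,\cdot)$. The number of nodes and the affine map do not depend on $i$, so the hypergraph is computable from $i$.

Suppose $W_F=\mathbb Z$. Fix $Y$ with $Y_0\ne0$ and all $\omega_j\ne0$. The equation for $v$ is affine, and by Lemma 4 it has an unbounded solution. Hence at most one value of $v(0)$ gives a bounded solution. By Fubini's theorem $\Omega_1(h_F)$ is null, so consensus is almost global.

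Suppose instead that an integer $b$ lies outside $W_F$. By Lemma 4, the conditions

$$|Y|<0.1,\quad Y_0>0,\quad(T,\omega,\zeta)\in\mathcal O,\quad|a-b|<0.1,\quad0<v<1\tag{11}$$

define a nonempty open subset of $\Omega_{1/5}(h_F)$. By Theorem 1, a nonempty open set of states collapses.

*Hardness in part 2.* Fix $i$ so that $W_F$ is $\Sigma^0_1$-complete, and fix a rational point $(T,\omega,\zeta)\in\mathcal O$. For $b\in\mathbb Z$, define a rational state of the hypergraph by

$$r=1,\quad Y=\frac{c_1(1,T,b,\omega,\zeta)}{1+|b|},\quad v=\frac12,\quad\nu=-\frac14,\quad E=0,\quad Z_0=\frac{c_2}{(1+|b|)^2}.$$

Choose a rational $c_1>0$ so that $|Y|\le1/20$ for all $b$. The phase $\Pi(c,\eta)$ differs from $c$ by $O(Z_0)$. This changes $z=Y_*/Y_0$ by $O(Z_0(1+|b|)^2)=O(c_2)$. For one sufficiently small rational $c_2>0$, the phase therefore satisfies (11) and has $\nu\in[-1/2,0]$, for every $b$.

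If $b\notin W_F$, then (T1) shows that the solution collapses. If $b\in W_F$, the solution of $h_F$ starting at the phase is unbounded by Lemma 4. By (T2) the orbit leaves $\mathcal B$, and by Lemma 3 it reaches consensus. ∎

**Remark 2.** Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. So every sound system of finite, machine-checkable certificates misses some hypergraph with almost-global bipartite consensus. The same is true of certificates for its failure.

## VI. Simple hypergraphs and non-uniform hypergraphs

We now remove repeated indices by making many copies of each node. The copies of the leader are steered by a root of $k$ nodes, with dynamics

$$\dot z_j=\beta_j\Big(\prod_{i\ne j}z_i-z_j^{k-1}\Big),\qquad\beta_1=\beta,\quad\beta_2=\dots=\beta_k=1.\tag{12}$$

**Lemma 5.** *For even $k\geq4$ and small $\beta>0$, system (12) has finitely many eigendirections. All are unstable except possibly the sign vectors with product 1.*

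*Proof.* Put $\Theta=\prod_jz_j$. By Lemma 1, an eigendirection has $\lambda\ge0$. If $\lambda=0$, then $z_j^k=\Theta$ for all $j$, which gives the stated sign vectors. Otherwise scale to $\lambda=1$, so that

$$z_j^k-\Theta=z_j^2/\beta_j\qquad(j=1,\dots,k).\tag{13}$$

Along an unbounded sequence of complex solutions of (13), we have $|\Theta|\to\infty$ and $|z_j|\sim|\Theta|^{1/k}$ for every $j$. The identity $\prod_j\big(1+z_j^2/(\beta_j\Theta)\big)=1$ then gives $\sum_jz_j^2/\beta_j=o(|\Theta|^{2/k})$. This is impossible if $1/\beta>k-1$. So the complex solution set is bounded, hence finite.

The Jacobian of (12) is similar to a symmetric matrix with diagonal entries $-(k-1)\beta_jz_j^{k-2}$. If an eigendirection with $\lambda=1$ is not unstable, all eigenvalues of this matrix are at most $-1$. So are its diagonal entries. Hence

$$t_j:=-\frac{\Theta}{z_j^k}=\frac1{\beta_jz_j^{k-2}}-1\in(-1,\,k-2].$$

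The $t_j$ have a common sign and product 1, so they lie in $[(k-2)^{1-k},\,k-2]$. Then

$$\beta=\frac{1+t_2}{1+t_1}\Big(\frac{t_1}{t_2}\Big)^{(k-2)/k}$$

is bounded below by a positive constant depending only on $k$. This fails for small $\beta$. ∎

**Theorem 3.** *Theorem 2 remains true, with a larger $n$, if "complete" is replaced by "simple and strongly connected".*

*Proof.* *Construction.* Use the second choice of $\psi$ in (4), and write $f^h_i=-d_ix_i^{k-1}+\Phi_i(x)$, where $\Phi_i$ is the off-diagonal part. Replace each node $i$ by $n_c$ copies $x_{i,a}$. In the equation of $x_{i,a}$, keep the diagonal term. Replace each monomial of $\Phi_i$ by its average over all choices of pairwise distinct copies other than $(i,a)$. Call the result $\Phi_{i,a}$.

Adjoin the root (12), with $\beta$ rational, and add the following terms:

- $z_2\cdots z_k-r_a^{k-1}$ to the equation of each copy $r_a$ of the leader;
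- $\epsilon^{k-1}(\pi_j-z_j^{k-1})$ to the equation of $z_j$.

Here $\pi_1$ is $r^{k-2}\ell$ averaged over distinct copies. For $j\ge2$, $\pi_j=\bar\ell\prod_{i\ne1,j}z_i$, where $\bar\ell$ is $\ell$ evaluated at the means of the copies.

This is a simple, strongly connected, signless hypergraph. Let $\Sigma$ be the subspace where the copies of each node agree and all $z_j=r$. It is invariant and carries exactly the field $f^h$. Part 2 of Theorem 2 follows at once.

For part 1, we show that for large $n_c$, and then small $\epsilon$, bipartite consensus is almost global for the new system exactly when it is for $f^h$. The new system commutes with $x\mapsto-x$ and with reversing an even number of the signs of $z_2,\dots,z_k$. These symmetries act transitively on the sign vectors of Lemma 5.

*The limit $\epsilon=0$.* This field is triangular, with the root as $V_0$ and the copies of each node as a block. Property (b) holds because $\Phi_{i,a}$ is a combination of elementary symmetric polynomials in the other copies, with coefficients depending on earlier blocks.

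Consider an eigendirection with $z=\mathbf 1$. It is an equilibrium, all $r_a=1$, and by (a) all coordinates lie in $[-1,1]$. A given copy occurs in a fraction $O(1/n_c)$ of the averaged monomials. Hence, on this cube,

$$\Phi_{i,a}-\Phi_{i,a'}=O(1/n_c)\,(x_{i,a}-x_{i,a'}).\tag{14}$$

For distinct reals, $(\xi^{k-1}-\xi'^{k-1})/(\xi-\xi')\ge\frac12\max(|\xi|,|\xi'|)^{k-2}$. Suppose some block has unequal copies, and take the first such block $i$. Every copy in it then satisfies $|x_{i,a}|^{k-2}=O(1/n_c)$. The earlier blocks take their values from $p$ or from $\mathbf 1$, and for these values (5) gives $f^0_i\ne0$ at $x_i=0$. This is a contradiction for large $n_c$. So the only such equilibria are $p$ and $\mathbf 1$, viewed as points of $\Sigma$.

By Proposition 1 and Lemma 5, up to symmetry, almost every orbit for small $\epsilon$ either becomes positive or eventually stays in a prescribed neighborhood of $p$.

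*Near $p$.* At $\epsilon=0$, the eigenvalues at $p$ transverse to $\Sigma$ are of three kinds. They are the $k-1$ negative eigenvalues of the root, the value $-(k-1)$ for the copies of $r$, and, by (14), the values $-(k-1)d_ip_i^{k-2}+O(1/n_c)$ for the other blocks. All are negative for large $n_c$, since $p_i\neq0$.

Along $\Sigma$, the chart field (5) vanishes to at least second order at $p$. Lemma 6 therefore applies in the chart $z_1=1$, after a cutoff in a fixed small ball, for all small $\epsilon$ and all $\|h\|\le\delta$. Take the prescribed neighborhood well inside this ball.

An orbit staying in that neighborhood is asymptotic to an orbit in $\Sigma$ that eventually stays near $p$. By Lemma 2, the latter tends to $p$. If the orbits in $\Sigma$ tending to $p$ form a null subset of $\Sigma$, their preimage under the asymptotic phase is null. Bipartite consensus is then almost global.

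If they have positive measure, so do those that stay in an arbitrarily small neighborhood of $p$. Their preimages near $\Sigma$ form a set of positive measure whose orbits tend to $p$. The corresponding solutions collapse, as in Lemma 2. ∎

The next result shows that the obstruction disappears when enough pairwise interaction is present. For a non-uniform hypergraph, the vector field is the sum of the fields (1) of its layers.

**Proposition 2.** *Suppose that all layers have even order and that the layer of order 2 is strongly connected. Then bipartite consensus is almost global if and only if all layers have a common faction vector.*

*Proof.* Necessity follows as in Lemma 1. For sufficiency, apply the gauge transformation and let $\rho=\lim\|x(t)\|_\infty$.

Suppose $\rho>0$, and let $\bar x$ be an $\omega$-limit point. Its complete orbit has maximum norm $\rho$. If $|\bar x_i|=\rho$, the derivative of $x_i$ therefore vanishes at $\bar x$, and so does each of its summands. In particular, $\bar x_j=\bar x_i$ for every pairwise arc from $i$ to $j$. Strong connectivity gives $\bar x=\pm\rho\mathbf 1$, so the solution reaches consensus.

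It remains to treat $\rho=0$. The line $\mathbb R\mathbf 1$ consists of equilibria. At the origin, the pairwise layer makes the transverse linearization Hurwitz. Lemma 6, with $g=0$, shows that collapsing solutions eventually stay in the null set $\Pi^{-1}(0)$. ∎

## VII. Examples

Both examples follow from Theorem 1 and need no simulation.

First take $m=d=1$ and $h(y)=\gamma y$ with $|\gamma|\le\delta$. This gives a line segment of complete signless hypergraphs on four nodes. If $\gamma>0$, then $\Omega_1(h)=\{0\}$ and consensus is almost global. If $\gamma\le0$, a nonempty open set of initial states collapses. All these hypergraphs have the same hyperedges and the same signs.

Next let $h$ be the classical Lorenz system, rescaled so that a trapping region of its chaotic attractor [20] lies in the ball of radius $1/5$. Here $m=3$ and $d=2$, so $n=12$. Thus, on a 4-uniform hypergraph with twelve agents and positive weights, there is an open set of initial states from which all opinions tend to zero while three ratios track solutions approaching the Lorenz attractor.

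## VIII. Conclusions

For directed weighted hypergraphs of any even order $k\ge4$, almost-global bipartite consensus has no decidable characterization, even under structural balance and strong connectivity. Outside the faction orthants, a collapsing opinion profile can carry arbitrary bounded polynomial dynamics, and these dynamics determine whether the collapse continues. A strongly connected pairwise layer rules out this mechanism.

The construction uses non-reciprocal weights and exact algebraic relations among them. We have not estimated the number of nodes in Theorems 2 and 3. We leave open whether the problem is decidable for undirected hypergraphs, where (1) is a gradient flow.

## Appendix: Asymptotic phase

The following lemma is a special case of classical results on invariant foliations [21]. Consider a smooth system

$$c'=g(c)+P(c,\eta)\eta,\qquad\eta'=B(c,\eta)\eta,\qquad\|\eta\|\le1,$$

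where $g$ and $P$ vanish, and $B$ is constant, for $c$ outside a compact set. A local system with invariant set $\{\eta=0\}$ is put in this form by a cutoff $\chi(c)$ with values in $[0,1]$. One replaces $(g,P,B)$ by $(\chi g,\ \chi P,\ \chi B-(1-\chi)\gamma I)$. Let $\phi_\tau$ be the flow of $g$.

**Lemma 6.** *Suppose that $\|\nabla g\|\le\lambda$ and that the logarithmic norm of $B$ is at most $-\gamma$, where $\gamma>3\lambda>0$. Then there are a $C^1$ map $\Pi$ and a constant $C$ such that*

$$\big|c(\tau)-\phi_\tau\big(\Pi(c(0),\eta(0))\big)\big|+\|\eta(\tau)\|\le C\|\eta(0)\|e^{-\gamma\tau}\qquad(\tau\ge0).$$

*For every sufficiently small $\eta$, the map $\Pi(\cdot,\eta)$ is a diffeomorphism.*

*Proof.* We have $\|\eta(\tau)\|\le\|\eta(0)\|e^{-\gamma\tau}$. Let $(\tilde c,\tilde\eta)$ solve the variational equation. For a large constant $C_1$, the quantity $W=|\tilde c|+C_1\|\tilde\eta\|$ satisfies $W'\le(\lambda+O(\|\eta\|))W$. So $W=O(e^{\lambda\tau})$. The inequality $\|\tilde\eta\|'\le-\gamma\|\tilde\eta\|+O(\|\eta\|W)$ then gives $\tilde\eta=O(e^{(\lambda-\gamma)\tau})$.

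The first two derivatives of $\phi_{-\tau}$ are $O(e^{\lambda\tau})$ and $O(e^{2\lambda\tau})$. Moreover,

$$\frac{d}{d\tau}\phi_{-\tau}(c(\tau))=\nabla\phi_{-\tau}(c)\,P(c,\eta)\,\eta .$$

The right side is $O(\|\eta(0)\|e^{(\lambda-\gamma)\tau})$. Its derivative with respect to the initial state is $O(e^{(3\lambda-\gamma)\tau})$. Hence $\phi_{-\tau}(c(\tau))$ converges in $C^1$ to a map $\Pi$, and $|\Pi(c,\eta)-c|=O(\|\eta\|)$.

By construction, $\Pi(c(\tau),\eta(\tau))=\phi_\tau(\Pi(c(0),\eta(0)))$, which gives the estimate. Finally, $\Pi(\cdot,\eta)$ is the identity outside a compact set and tends to the identity in $C^1$ as $\eta\to0$. It is therefore a diffeomorphism for small $\eta$. ∎
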